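\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\opnorm}[1]{\|#1\|_{\rm op}}
\newcommand{\fnorm}[1]{\|#1\|_{\rm F}}

\title{A Short Proof of the Optimality of a Spectral Method\\ for Permutation Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation synchronization asks for $n$ unknown permutations of $d$ items, given noisy comparisons between some of the pairs. Nguyen and Zhang showed that a spectral method attains the minimax error $\exp(-(1-o(1))np/(2\sigma^2))$, where $p$ is the sampling probability and $\sigma$ is the noise level. Their proof first bounds all blocks of the leading eigenspace uniformly and then estimates the tails in a five-term expansion. We give a short proof that needs neither stage. It adds the objects one at a time and follows one moment of one scalar, which satisfies a contracting recursion. The argument proves their non-asymptotic theorem in full. It also removes the assumption $np\gtrsim\log^3 n$, weakens the conditions on $d$, and improves the remainder in the exponent.
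\end{abstract}

\section{Introduction}
Matching features consistently across many images leads to the problem of recovering permutations from their pairwise comparisons. Rounding the leading eigenvectors of the data matrix is a standard way to solve it \cite{pachauri}. Nguyen and Zhang \cite{NZ} found a rounding rule that is statistically optimal. The purpose of this paper is to give a simpler proof of their result.

\paragraph{Problem Formulation.}
Let $\Pi_d$ be the set of $d\times d$ permutation matrices, let $n\ge 2$, and let $Z_1^*,\ldots,Z_n^*\in\Pi_d$ be unknown. We observe the symmetric matrix $X\in\R^{nd\times nd}$ with $d\times d$ blocks
\[
X_{jj}=0,\qquad X_{jk}=X_{kj}^\top=A_{jk}\br{Z_j^*Z_k^{*\top}+\sigma W_{jk}}\quad (j<k).
\]
Here $\sigma>0$, $A_{jk}\sim\text{Bernoulli}(p)$, the entries of $W_{jk}$ are standard normal, and all these variables are independent. Put $A_{jj}=0$, $A_{kj}=A_{jk}$ and $W_{kj}=W_{jk}^\top$. The loss of an estimator $\hat Z$ is
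\[
\ell(\hat Z,Z^*):=\min_{P\in\Pi_d}\frac1n\sum_{j=1}^n\mathbb{I}\{\hat Z_j\ne Z_j^*P\}.
\]

\paragraph{Spectral Methods.}
The top $d$ eigenvectors of $X$ form a matrix $U$ with $d\times d$ blocks $U_1,\ldots,U_n$. These blocks estimate $Z_j^*/\sqrt n$ up to a common orthogonal factor, which has to be removed before rounding. Earlier methods remove it using the single block $U_1$. The method of \cite{NZ}, recalled in Section~\ref{sec:algo}, uses an anchor $M$ obtained by clustering all rows of $U$. From now on $\hat Z$ is its output.

\paragraph{Statistical Optimality.}
In asymptotic form, the result is the following.

\begin{theorem}\label{thm:intro}
If $\frac{np}{\sigma^2d^2}\to\infty$ and $\frac{np}{d\log n}\to\infty$, then
\[
\E\ell(\hat Z,Z^*)\le\exp\br{-(1-o(1))\frac{np}{2\sigma^2}}+n^{-8}.
\]
\end{theorem}

The exponent agrees with the minimax lower bound; see \cite{GZ,NZ}. Theorem~\ref{thm:intro} follows from the non-asymptotic Theorem~\ref{thm:main}, which contains the main theorem of \cite{NZ} in both of its forms (Theorems 1 and 3 there).

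The proof has three parts: a rounding criterion, an inequality for a single block, and a recursion in the number of objects. It uses no $\ell_\infty$ eigenvector bound, no matrix Bernstein inequality, and no union bound over $\Pi_d$. Apart from textbook facts, its only inputs are two standard operator norm bounds, stated in Section~\ref{sec:helper}. No result of \cite{NZ} is used.

\paragraph{Related Literature.}
The closest work is \cite{NZ}, to which the algorithm, its optimality, and the accuracy of its anchor are due. Its analysis builds on the leave-one-out method for eigenvectors \cite{ZB,AFWZ,ling}. We keep the basic idea of that method, which is to gain independence by deleting one object. A related deletion argument for mixture models is in \cite{ZZ}.

The difference lies in how the argument is closed. In \cite{NZ}, the $n$ leave-one-out eigenspaces are compared back to the full one to obtain a uniform bound. We instead regard the reduced data as a smaller instance of the same problem and use induction. Induction on the size of a system, combined with symmetry among its sites, is the cavity method of spin glass theory \cite{talagrand}. Taking a moment whose order is the signal-to-noise ratio is an idea of Abbe, Fan and Wang \cite{AFW}, and Lemma~\ref{lem:ros} is a form of Rosenthal's inequality \cite{rosenthal}. For iterative algorithms, see \cite{GZ} under Gaussian noise and \cite{HL} under uniform corruption.

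\paragraph{Notation.}
We write $\opnorm{\cdot}$ and $\fnorm{\cdot}$ for the operator and Frobenius norms, and $\|\xi\|_q:=(\E|\xi|^q)^{1/q}$ for a random variable $\xi$. The $k$th $d\times d$ block of a matrix $Y$ with $d$ columns is $Y_k$. The letters $C,C_0,C_1,\ldots$ and the constants hidden in $\lesssim$ and $O(\cdot)$ are absolute. Throughout,
\[
s:=\frac{np}{\sigma^2},\qquad
\delta:=\frac{\sigma\sqrt d+\sqrt{\log n}}{\sqrt{np}},\qquad
\eta:=\sqrt d\,\delta=\frac{d}{\sqrt s}+\sqrt{\frac{d\log n}{np}}.
\]

\section{The Spectral Algorithm}\label{sec:algo}
Algorithm 1 of \cite{NZ} has three steps. Ties may be broken arbitrarily.
\begin{enumerate}
\item Let the columns of $U\in\R^{nd\times d}$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $X$.
\item Find $d$ centers that minimize the sum of squared distances from the rows of $\sqrt n\,U$ to their nearest centers. Let $M\in\R^{d\times d}$ have these centers as its rows.
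\item For each $j$, let $\hat Z_j$ maximize $\langle P,U_jM^\top\rangle$ over $P\in\Pi_d$. Equivalently, $\hat Z_j$ is a permutation matrix nearest to $\sqrt n\,U_jM^\top$ in Frobenius norm.
\end{enumerate}

\subsection{Intuition}
Suppose all $Z_j^*=I_d$, and scale and rotate the eigenvectors so that their blocks estimate $I_d$. Distinct permutation matrices are at Frobenius distance at least $2$, so a block whose error is somewhat below $1$ is rounded correctly.

The last block is close to $\frac1{np}\sum_{k<n}X_{nk}V_k'$, where $V'$ is computed from the first $n-1$ objects. If every $V_k'$ were $I_d$, the error would be essentially a matrix of independent $\mathcal N(0,1/s)$ entries. Its Frobenius norm reaches $1$ with probability about $e^{-s/2}$, which is the desired rate.

The cost of having $V_k'\neq I_d$ is governed by one number $Q_n$, the mean squared error of $V'$ over the neighbors of object $n$. These neighbors are a fresh random sample, so $Q_n$ is small unless the block errors of $V'$ have heavy tails. By symmetry, it suffices to examine the last block of $V'$, and that block is governed by $Q_{n-1}$. This gives the recursion.

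\section{Theoretical Guarantees}\label{sec:theory}
We may assume that $Z_j^*=I_d$ for all $j$. Indeed, replacing $X_{jk}$ by $Z_j^{*\top}X_{jk}Z_k^*$ preserves the law of the noise and only permutes the rows within each block of $U$. The same $M$ remains a solution of Step 2, each $\hat Z_j$ becomes $Z_j^{*\top}\hat Z_j$, and the loss is unchanged.

For the rest of the paper we assume $\eta\le c$, where $c>0$ is a small absolute constant chosen after all the others. In particular $n$ and $s$ are large, $d\le n$, and
\begin{equation}\label{eq:scale}
\delta np\ge\sqrt{np\log n}\ge\max\{\log n,\ p\sqrt n\}.
\end{equation}

Let $m:=n-1-\lceil\log_2n\rceil$. For $m\le r\le n$, let $X^{(r)}:=(X_{jk})_{j,k\le r}$ be the data on the first $r$ objects, and let $Z^{(r)}\in\R^{rd\times d}$ consist of $r$ copies of $I_d$. With $C_0$ from Lemma~\ref{lem:prelim} below, define
\[
\calE_r:=\Big\{\opnorm{X^{(r)}-pZ^{(r)}Z^{(r)\top}}\le C_0\delta np,\quad
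\max_{j\le r}\Big|\sum_{k\le r}A_{jk}-np\Big|\le C_0\delta np+n-r\Big\}.
\]
Deleting an object does not increase the operator norm and changes each degree by at most one. Hence $\calE_r\subset\calE_{r-1}$. Note also that $n-r\lesssim\delta np$ by \eqref{eq:scale}.

Let $\Phi^{(r)}$ be the orthogonal projection onto the leading $d$-dimensional eigenspace of $X^{(r)}$, and set
\begin{equation}\label{eq:V}
V^{(r)}:=\begin{cases}
\Phi^{(r)}Z^{(r)}\br{\frac1rZ^{(r)\top}\Phi^{(r)}Z^{(r)}}^{-1/2}&\text{on }\calE_r,\\
Z^{(r)}&\text{otherwise.}
\end{cases}
\end{equation}
Lemma~\ref{lem:prelim} shows that this is well defined. On $\calE_r$, the columns of $V^{(r)}/\sqrt r$ are an orthonormal basis of the leading eigenspace. The matrix $V^{(r)}$ depends only on $(A_{jk},W_{jk})_{j,k\le r}$. Relabeling the first $r$ objects preserves both the law of this array and the event $\calE_r$, and it permutes the blocks in \eqref{eq:V}. Therefore
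\begin{equation}\label{eq:sym}
V_1^{(r)},\ldots,V_r^{(r)}\text{ are identically distributed.}
\end{equation}

\subsection{Accuracy of the Anchor}
Using the anchor in place of the unknown rotation reduces the rounding radius by only $O(\eta)$.

\begin{proposition}\label{prop:anchor}
On $\calE_n$ there is $P\in\Pi_d$ such that $\hat Z_j=P$ for every $j$ with $\fnorm{V_j^{(n)}-I_d}\le1-C_1\eta$.
\end{proposition}

\subsection{Statistical Optimality}
\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, if
\[
\eta=\br{\frac{\sigma^2d^2}{np}}^{1/2}+\br{\frac{d\log n}{np}}^{1/2}\le c,
\]
then
\[
\E\ell(\hat Z,Z^*)\le\exp\br{-(1-C\eta)\frac{np}{2\sigma^2}}+n^{-8}.
\]
\end{theorem}

Theorem 3 of \cite{NZ} assumes that $\frac{np}{\sigma^2d^3}$, $\frac{np}{d^2\log n}$ and $\frac{np}{\log^3n}$ exceed large constants. It states the same bound with
\[
\br{\frac{\sigma^2d^3}{np}}^{1/4}+\br{\frac{d^2\log n}{np}}^{1/4}
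\]
in place of $\eta$. Under the first two assumptions, this quantity is small and is at least $\eta$. So Theorem~\ref{thm:main} implies that result, and the third assumption is unnecessary.

\subsection{Analysis of a Single Block}
For $m<r\le n$, define
\[
Q_r:=\frac1{np}\sum_{k<r}A_{rk}\fnorm{V_k^{(r-1)}-I_d}^2 .
\]
The error of the newest block is controlled by $Q_r$ and an independent Gaussian norm.

\begin{proposition}\label{prop:block}
For $m<r\le n$ there is a random variable $g_r\ge0$, independent of $Q_r$, such that $sg_r^2\sim\chi^2_{d^2}$ and
\[
1+\fnorm{V_r^{(r)}-I_d}\le\br{1+C_2\eta+C_2\sqrt{Q_r}}(1+g_r).
\]
\end{proposition}

A matrix analogue of $Q_n$ appears in \cite{NZ}, where it is bounded with the help of their $\ell_\infty$ theorem. Here it is bounded by applying Proposition~\ref{prop:block} to the smaller instances.

\begin{proposition}\label{prop:Q}
For $q:=\lceil\min\{s,10\log n\}\rceil$, we have $\|Q_n\|_q\le C_3\eta^2$.
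\end{proposition}

\subsection{Approximate Clustering}
The clustering step enters the proof only through \eqref{eq:kmeans}. If Step 2 is solved within a factor $1+\epsilon$ of the optimum, the bound there is multiplied by at most $1+\epsilon$. Proposition~\ref{prop:anchor} and Theorem~\ref{thm:main} then hold, by the same proofs, with $\sqrt{1+\epsilon}\,\eta$ replacing $\eta$ in both hypothesis and conclusion. For bounded $\epsilon$, this also recovers Theorem 4 of \cite{NZ}.

\section{Proofs}

\subsection{Preliminaries}
The following lemma collects the usual global perturbation facts. Its proof is in Section~\ref{sec:helper}.

\begin{lemma}\label{lem:prelim}
For a suitable $C_0$, we have $\p(\calE_n)\ge1-n^{-9}$. For $m\le r\le n$, on $\calE_r$, the top $d$ eigenvalues of $X^{(r)}$ are $np+O(\delta np)$ and the others are $O(\delta np)$. Moreover, on $\calE_r$,
\begin{equation}\label{eq:DK}
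\opnorm{(I-\Phi^{(r)})Y}\le\frac2{np}\opnorm{X^{(r)}Y-YL}
\end{equation}
for all $Y\in\R^{rd\times d}$ and $L\in\R^{d\times d}$ with $\opnorm{L-npI_d}\le np/4$. Finally, $V^{(r)}$ is well defined and always satisfies
\begin{equation}\label{eq:global}
\opnorm{V^{(r)}-Z^{(r)}}\lesssim\delta\sqrt n,\qquad \fnorm{V^{(r)}-Z^{(r)}}^2\lesssim\eta^2n .
\end{equation}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:anchor}}
Drop the superscript $(n)$. On $\calE_n$ we have $\sqrt n\,U=VO$ for an orthogonal matrix $O$. Denote the rows of $O$ by $o_a$ and those of $M$ by $\mu_b$. Let $\Theta$ be obtained from $VO$ by replacing each row with its nearest center.

We use the standard comparison for $d$-means (as in \cite{LR,NZ}). The matrix $ZO$ consists of the $d$ rows $o_a$, each repeated $n$ times, so optimality of the centers gives $\fnorm{\Theta-VO}\le\fnorm{ZO-VO}$. By \eqref{eq:global},
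\begin{equation}\label{eq:kmeans}
n\sum_{a=1}^d\min_b\|o_a-\mu_b\|^2\le\fnorm{ZO-\Theta}^2\le4\fnorm{V-Z}^2\lesssim\eta^2n .
\end{equation}
The $o_a$ are at mutual distance $\sqrt2$ and $\eta$ is small, so their nearest centers are distinct. Thus $\fnorm{PM-O}\le C\eta$ for some $P\in\Pi_d$.

Take $C_1=3C$. If $\fnorm{V_j-I_d}\le1-C_1\eta$, then $\opnorm{V_j}\le2$ and
\[
\fnorm{\sqrt n\,U_jM^\top-P}=\fnorm{V_jO(PM)^\top-I_d}\le\fnorm{V_j-I_d}+2\fnorm{PM-O}<1 .
\]
Every other permutation matrix is at distance at least $2$ from $P$, so $\hat Z_j=P$.\qed

\subsection{Proof of Proposition~\ref{prop:block}}
Write $V=V^{(r)}$, and let $X',V',\Phi'$ stand for $X^{(r-1)},V^{(r-1)},\Phi^{(r-1)}$. Put
\[
x:=(X_{r1},\ldots,X_{r,r-1}),\qquad S:=\frac{xV'}{np},\qquad D:=\sum_{k<r}A_{rk}.
\]

\emph{Step 1. The Gaussian variable.}
Let $B\in\R^{(r-1)d\times d}$ have blocks $A_{rk}V_k'$. Take a polar decomposition $B=\Omega(B^\top B)^{1/2}$, where $\Omega$ is a measurable function of $B$ with $\Omega^\top\Omega=I_d$. The matrices $(W_{rk})_{k<r}$ are independent of $(B,Q_r)$. Hence
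\[
G:=(W_{r1},\ldots,W_{r,r-1})\,\Omega
\]
is a standard Gaussian $d\times d$ matrix independent of $Q_r$. Set $g_r:=\fnorm G/\sqrt s$. Outside $\calE_r$, the left side of the claimed inequality is $1$ and there is nothing to prove. We now work on $\calE_r\subset\calE_{r-1}$.

\emph{Step 2. Bounding $S$.}
By the definition of the model,
\[
np(S-I_d)=(D-np)I_d+\sum_{k<r}A_{rk}(V_k'-I_d)+\sigma G(B^\top B)^{1/2}.
\]
Since $D=(1+O(\delta))np\le2np$, the first term has Frobenius norm $O(\eta np)$. By Cauchy--Schwarz, the second has Frobenius norm at most $\sqrt{D\cdot npQ_r}\le np\sqrt{2Q_r}$. For the third, use $\sigma\fnorm G=\sqrt{np}\,g_r$ and $\opnorm B\le\sqrt D+\sqrt{npQ_r}$. Together these give
\begin{equation}\label{eq:S}
1+\fnorm{S-I_d}\le\br{1+C\eta+\sqrt{2Q_r}}(1+g_r).
\end{equation}

\emph{Step 3. Comparing $V_r$ with $S$.}
By Lemma~\ref{lem:prelim}, $X^{(r)}V=VL$ for a symmetric $L$ with $\opnorm{L-npI_d}\lesssim\delta np$. If $Y$ consists of the first $r-1$ blocks of $V$, this equation reads
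\[
X'Y-YL=-x^\top V_r,\qquad xY=V_rL .
\]
We have $\opnorm x\le p\sqrt n+C_0\delta np\lesssim\delta np$. So the first identity and \eqref{eq:DK} give $\opnorm{(I-\Phi')Y}\lesssim\delta\opnorm{V_r}$. Also $\Phi'Y=V'K$ for $K:=V'^\top Y/(r-1)$, and \eqref{eq:global} gives
\[
\opnorm{K-I_d}\le\frac{\opnorm{Y-V'}}{\sqrt{r-1}}\lesssim\delta .
\]
The second identity can now be written as
\[
V_r-S=V_r\br{I_d-\frac L{np}}+S(K-I_d)+\frac{x(I-\Phi')Y}{np}.
\]
Thus $\opnorm{V_r-S}\lesssim\delta(\opnorm{V_r}+\opnorm S)$, and since $\delta$ is small, $\opnorm{V_r-S}\lesssim\delta\opnorm S$. It follows that $\fnorm{V_r-S}\lesssim\eta(1+\fnorm{S-I_d})$, and so
\[
1+\fnorm{V_r-I_d}\le(1+C\eta)\br{1+\fnorm{S-I_d}}.
\]
Combining this with \eqref{eq:S} proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:Q}}
Fix $m+2\le r\le n$ and let $y_k:=\fnorm{V_k^{(r-1)}-I_d}^2$ for $k<r$. The vector $(y_k)$ is independent of $(A_{rk})_{k<r}$. Its entries are identically distributed by \eqref{eq:sym}, and their sum is $O(\eta^2n)$ by \eqref{eq:global}. Rosenthal's inequality (Lemma~\ref{lem:ros}) therefore gives
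\begin{equation}\label{eq:ros}
\|Q_r\|_q\lesssim\eta^2+\kappa\|y_{r-1}\|_q,\qquad \kappa:=\frac{q\,(np)^{1/q}}{np}.
\end{equation}
Here $\kappa\lesssim\eta^2$. Indeed, if $q\ge\log(np)$, then $\kappa\le eq/(np)\lesssim\log n/(np)\le\eta^2$. Otherwise $q=\lceil s\rceil\ge2$, and $q\kappa\le\log^2(np)/\sqrt{np}\lesssim1$, so $\kappa\lesssim1/s\le\eta^2$.

Proposition~\ref{prop:block}, applied to $r-1$, gives $y_{r-1}\lesssim(1+Q_{r-1})(1+g_{r-1}^2)$, and the two factors are independent. Since $\E(\chi_k^2)^q=k(k+2)\cdots(k+2q-2)$, we have $\|g_{r-1}^2\|_q\le(d^2+2q)/s\lesssim1$. Substituting in \eqref{eq:ros},
\[
\|Q_r\|_q\le C\eta^2\br{1+\|Q_{r-1}\|_q}\le C\eta^2+\tfrac12\|Q_{r-1}\|_q .
\]
At the start, \eqref{eq:global} gives $Q_{m+1}\lesssim\eta^2/p\le\eta^2n$. After $n-m-1=\lceil\log_2n\rceil$ steps, we obtain
\[
\|Q_n\|_q\le2C\eta^2+n^{-1}\|Q_{m+1}\|_q\lesssim\eta^2,
\]
as claimed.\qed

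\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:anchor}, \eqref{eq:sym} and Lemma~\ref{lem:prelim},
\[
\E\ell(\hat Z,Z^*)\le\p\br{\fnorm{V_n^{(n)}-I_d}>1-C_1\eta}+n^{-9}.
\]
By Proposition~\ref{prop:Q} and Markov's inequality,
\[
\p(Q_n>eC_3\eta^2)\le e^{-q}\le e^{-s}+n^{-10}.
\]
If $Q_n\le eC_3\eta^2$ and $\fnorm{V_n^{(n)}-I_d}>1-C_1\eta$, then Proposition~\ref{prop:block} forces $g_n>1-C_4\eta$. Now $\sqrt s\,g_n$ is the norm of a standard Gaussian vector in $\R^{d^2}$, and its mean is at most $d\le\eta\sqrt s$. With $C_5:=C_4+1$, Gaussian concentration gives
\[
\p(g_n>1-C_4\eta)\le e^{-(1-C_5\eta)^2s/2}\le e^{-(1-2C_5\eta)s/2}.
\]
Altogether,
\[
\E\ell(\hat Z,Z^*)\le2e^{-(1-2C_5\eta)s/2}+n^{-10}+n^{-9}.
\]
Since $\eta s\ge1/\eta\ge2$, the factor $2$ is at most $e^{\eta s/2}$. The theorem follows with $C=2C_5+1$.\qed

\subsection{Helper Lemmas and Proofs}\label{sec:helper}
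We use the following published results.
\begin{enumerate}
\item[(a)] \cite[Theorem 5.2]{LR}. If $np\ge\log n$, the adjacency matrix $A$ of an Erd\H{o}s--R\'enyi graph $G(n,p)$ satisfies $\opnorm{A-\E A}\lesssim\sqrt{np}$ with probability at least $1-n^{-10}$.
\item[(b)] \cite[Theorem 1.1]{BvH}. Let $H$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent $\mathcal N(0,b_{ij}^2)$, with $|b_{ij}|\le1$. Then $\E\opnorm H\lesssim\max_i(\sum_jb_{ij}^2)^{1/2}+\sqrt{\log N}$.
\item[(c)] Gaussian concentration \cite[Theorem 5.6]{BLM}. A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\p(f\ge\E f+t)\le e^{-t^2/2}$ for $t>0$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:prelim}]
By the scalar Bernstein inequality, all degrees are $np+O(\sqrt{np\log n})\le2np$ with probability at least $1-n^{-10}$. Let $H$ have off-diagonal blocks $A_{jk}W_{jk}$ and zero diagonal blocks. Given such an $A$, the norm $\opnorm H$ is a $\sqrt2$-Lipschitz function of the independent Gaussian entries. So (b) and (c) give $\opnorm H\lesssim\sqrt{npd}+\sqrt{\log n}\lesssim\sqrt{npd}$ with probability at least $1-n^{-10}$. Since
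\[
X-pZ^{(n)}Z^{(n)\top}=(A-\E A-pI_n)\otimes I_d+\sigma H,
\]
these bounds and (a) show that $\p(\calE_n)\ge1-3n^{-10}\ge1-n^{-9}$ for a suitable $C_0$.

Now work on $\calE_r$ and drop the superscript $(r)$. The matrix $pZZ^\top$ has $d$ eigenvalues equal to $rp=np+O(\delta np)$, and its other eigenvalues are zero. Weyl's inequality gives the claim about the eigenvalues of $X$. In particular $\opnorm{X(I-\Phi)}\le np/4$.

Inequality \eqref{eq:DK} is the Davis--Kahan bound \cite{DK}. To verify it, let $T:=(I-\Phi)Y$. Then
\[
TL=X(I-\Phi)T-(I-\Phi)(XY-YL),
\]
so $\frac34np\opnorm T\le\frac14np\opnorm T+\opnorm{XY-YL}$.

Finally, take $Y=Z$ and $L=rpI_d$. Then $XY-YL=(X-pZZ^\top)Z$, so $\opnorm{(I-\Phi)Z}\lesssim\delta\sqrt r$. Hence $\opnorm{\frac1rZ^\top\Phi Z-I_d}\lesssim\delta^2$. Thus $V$ is well defined, and
\[
\opnorm{V-Z}\le\opnorm{V-\Phi Z}+\opnorm{(I-\Phi)Z}\lesssim\delta\sqrt n .
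\]
The Frobenius bound follows because $V-Z$ has $d$ columns. Outside $\calE_r$, we have $V=Z$ and \eqref{eq:global} is trivial.
\end{proof}

\begin{lemma}\label{lem:ros}
Let $a_1,\ldots,a_N$ be i.i.d.\ $\text{\rm Bernoulli}(p)$ and independent of a nonnegative random vector $(y_1,\ldots,y_N)$. Suppose $\sum_ky_k\le b$ for a constant $b$. Then, for every integer $q\ge2$,
\[
\Big\|\sum_ka_ky_k\Big\|_q\le epb+q\Big(p\sum_k\E y_k^q\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
Let $T:=\sum_ka_ky_k$, and let $u$ be the second term on the right. For $y\ge0$ we have $(T+y)^{q-1}\le eT^{q-1}+(qy)^{q-1}$, as is seen from the two cases $(q-1)y\le T$ and $(q-1)y>T$. Conditioning on $a_k$ in the $k$th summand,
\[
\|T\|_q^q=\sum_k\E\big[a_ky_kT^{q-1}\big]\le p\sum_k\E\big[y_k(T+y_k)^{q-1}\big]\le epb\,\|T\|_q^{q-1}+u^q .
\]
If $\|T\|_q\le u$, we are done. Otherwise, divide by $\|T\|_q^{q-1}$.
\end{proof}

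\end{document}
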